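# Spectral community detection for heavy-tailed bipartite networks: resonant degrees and a sawtooth phase diagram

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge weights in bipartite networks are often heavy-tailed. Qing and Wang proposed distribution-free block models for weighted bipartite networks, together with a spectral algorithm BiSC and its row-normalized version nBiSC. The models allow any weight law with a mean, but existing theory does not say what the algorithms do once the heaviest edges outweigh the block signal. We answer this question for weights of tail index $\alpha>1$ and degree $d=n^{\delta}$. The leading singular vectors then localize on single edges, and BiSC collapses. The performance of nBiSC is not monotone in the degree. It fails whenever $d\asymp n^{1/k}$ for an integer $k$. Between these resonant degrees, for generic positive block means, its success probability is either 1 or an explicit constant, and the two phases are separated by an explicit sawtooth curve. For a class of signed networks, nBiSC is consistent if and only if the degree avoids the resonances, even when the variance is infinite.

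**Keywords:** Community detection, weighted bipartite network, spectral clustering, heavy tails, eigenvector localization.

## 1. Introduction

A weighted bipartite network records how strongly sending nodes are tied to receiving nodes. In examples such as messages between users or trade between firms, a few weights can exceed the rest by orders of magnitude. Spectral clustering is a standard way to find communities in these networks. For unweighted bipartite networks it has been analyzed by Rohe et al. (2016), Zhou and Amini (2019) and Qing (2026).

For weighted networks, Qing and Wang (2021) introduced the Bipartite Distribution-Free model (BiDFM) and its degree-corrected version (BiDCDFM), which place block structure only on the mean. Their algorithm BiSC runs K-means on the rows of the leading singular vectors of the raw adjacency matrix. Their algorithm nBiSC first scales each row to unit length. As in Qin and Rohe (2013), Jin (2015) and Lei and Rinaldo (2015), the scaling is meant to cancel the degree parameters.

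The guarantees for such methods rest on showing that the sample singular vectors are close to the population ones. With heavy tails this can be false. The extreme eigenvectors of heavy-tailed random matrices localize on the largest entries (Auffinger et al., 2009; Benaych-Georges and Péché, 2014). The result closest to our setting is that of Auffinger and Tang (2016), who prove localization in Euclidean norm for sparse rectangular matrices. Diaconu (2022) treats finite-rank perturbations, and Buc-d'Alché and Knowles (2026) treat localization caused by large degrees.

In community detection, localization is usually taken as the point where a spectral method breaks down. The usual response is to change the matrix (Krzakala et al., 2013; Florescu and Perkins, 2016; Ding et al., 2020; Cape et al., 2024).

However, localization in Euclidean norm says nothing about the directions of the many tiny rows, and nBiSC uses only those directions. So we ask: *for which weight laws and degrees do BiSC and nBiSC, unmodified, actually work?* We have not found this question addressed. Our contributions have four parts.

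(1) Threshold for BiSC. We consider a sparse BiDCDFM with tail index $\alpha$ and degree $n^\delta$. Here the assumptions of Qing and Wang require $\alpha\ge 2(1+1/\delta)$. We show by standard arguments that the true threshold for BiSC is $\alpha=1+1/\delta$. The remaining results concern smaller $\alpha$, where the sample and population singular spaces are asymptotically orthogonal.

(2) Singular vectors. We determine the polynomially small entries of the localized singular vectors. After rescaling, they have the block structure of the model.

(3) Resonances. nBiSC fails at each of the degrees $d\asymp n,n^{1/2},n^{1/3},\dots$. Away from them, it recovers the communities with positive probability for every $\alpha>1$. This probability tends to 1 as more singular vectors are used.

(4) Phase diagram. For generic positive block means we find the exact limiting success probability, apart from boundary cases.

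Two tools are borrowed. The expansion of a resolvent over self-avoiding paths goes back to Feenberg (1948) and is standard in Anderson localization (Aizenman and Warzel, 2015). That path counts and overlapping neighbourhoods reveal communities is known from Massoulié (2014) and Abbe and Sandon (2015), and for heavy-tailed noise from Ding et al. (2020). The exponents $1/k$ are also those at which the diameter of a random graph changes (Bollobás, 1981).

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $X'$ is the transpose of $X$, and $\mathbf e_v$ is a standard basis vector. The positive constants $c,C$ do not depend on $n$ and may change from line to line. "Whp" means with probability tending to 1.

## 2. A heavy-tailed distribution-free model

### 2.1. Model

Let $V_r$ and $V_c$ be the disjoint sets of row and column nodes, and let $n=|V_r|+|V_c|$. There are $K=K_r$ row communities and $K_c$ column communities, with $2\le K_r\le K_c$. The two sides use disjoint labels, and $g_v$ is the label of node $v$. Fix $P\in\mathbb R^{K_r\times K_c}$ of rank $K$.

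**Definition 1.** Fix $\alpha>1$ and $\theta_0>0$. For each row label $a$ and column label $b$, fix a law $F_{ab}$ on $\mathbb R$ with mean $P(a,b)$ such that
$$F_{ab}((0,\infty))>0,\qquad \lim_{x\to\infty}x^\alpha F_{ab}(\{y:|y|>x\})=p_{ab}\in(0,\infty).$$
Let $\rho\in(0,1/2]$ and $\theta_v\in[\theta_0,1]$. The entries $A(i,j)$, $i\in V_r$, $j\in V_c$, are independent. Each is drawn from $F_{g_ig_j}$ with probability $\rho\theta_i\theta_j$ and is 0 otherwise.

The mean $\Omega=\mathbb EA$ has entries $\rho\theta_i\theta_jP(g_i,g_j)$. So this is a BiDCDFM, and it is a BiDFM when $\theta\equiv1$.

**Assumption 1.** The degree $d=n\rho$ equals $n^{\delta+o(1)}$ for some $\delta\in(0,1]$. For every label $a$,
$$\frac1n\sum_{g_v=a}\theta_v\to m_a>0,\qquad D_{a,n}:=\frac1n\sum_{g_v=a}\theta_v^2\to D_a>0 .$$

This assumption is in force throughout. Put
$$\tau=(nd)^{1/\alpha},\qquad \eta=\frac{1+\delta}{\alpha}-\delta,\qquad \Delta=\min_{t\in\{1,2,\dots\}}|t\delta-1| .$$
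The largest weights have order $\tau$, while $\|\Omega\|\asymp d$. Their ratio is $\tau/d=n^{\eta+o(1)}$.

Let $w_s=A(i_s,j_s)$ be the entry with the $s$-th largest absolute value. The label pairs $(g_{i_s},g_{j_s})$ are asymptotically independent, with law $\pi(a,b)\propto p_{ab}m_am_b$ (Appendix A.2).

### 2.2. Algorithm

Fix $L\ge2$. The algorithms of Qing and Wang are the case $L=K$ of the following procedure.

1. Compute the $L$ leading left singular vectors $\hat U=(\hat u_1,\dots,\hat u_L)$ of $A$.
2. For BiSC, take the rows of $\hat U$. For nBiSC, take $z_i=\hat U(i,:)/\|\hat U(i,:)\|$, with $0/0=0$.
3. Return a partition of these points into $K$ clusters that minimizes the K-means cost.

Let $\mathrm{Err}$ be the fraction of misclassified row nodes, minimized over permutations of the labels.

**Definition 2.** An algorithm *succeeds on* events $\mathcal A_n$ if $\mathrm{Err}\cdot 1_{\mathcal A_n}\to0$ in probability. It *fails on* $\mathcal A_n$ if
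$$\lim_{c\downarrow0}\limsup_{n}\mathbb P(\mathcal A_n,\ \mathrm{Err}\le c)=0 .$$
It has *success probability* $p$ if it succeeds on events whose probability tends to $p$ and fails on their complements. It is *consistent* if $p=1$.

### 2.3. The consistency of BiSC under heavy tails

**Theorem 1.** *Let $L=K$.*

*(a) If $\eta<0$, then nBiSC is consistent, and so is BiSC when $\theta\equiv1$.*

*(b) If $\eta>0$, then $\min_\pm\|\hat u_s\pm\mathbf e_{i_s}\|\to0$ in probability for each fixed $s$. Whp BiSC puts all but at most $K$ row nodes into one cluster.*

## 3. nBiSC after localization

### 3.1. The small entries of the singular vectors

Call the degree *resonant* if $d^k\asymp n$ for some integer $k\ge1$. Call it *non-resonant* if, for some integer $k\ge2$,
$$\omega:=d^{k-1}/n\to0,\qquad N:=d^k/n\to\infty .$$
Every degree sequence has a subsequence of one of these two kinds. In the non-resonant case put $\mathcal E=\omega+1/N$. If $\Delta>0$, the degree is non-resonant, $k=\lceil1/\delta\rceil$ and $\mathcal E=n^{-\Delta+o(1)}$.

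The *anchor* $h_s$ of the $s$-th heaviest edge is $i_s$ if $k$ is even and $j_s$ if $k$ is odd. It is the endpoint that a row node can reach in $k$ steps. Let $h_s'$ be the other endpoint. Let $\pi_b$ be the limiting probability that $g_{h_s}=b$, which is a marginal of $\pi$.

With $D=\mathrm{diag}(D_a)$, indexed by all $K_r+K_c$ labels, define
$$\bar P=\begin{pmatrix}0&P\\P'&0\end{pmatrix},\qquad Q_t=\bar P(D\bar P)^{t-1}.$$

**Lemma 1.** *Suppose that $\eta>0$ and the degree is non-resonant. For each fixed $s$ and a suitable sign of $\hat u_s$,*
$$\frac1n\sum_{i\in V_r}\min\Big\{1,\ \Big|\frac{|w_s|^k}{N}\hat u_s(i)-\theta_i\theta_{h_s}Q_k(g_i,g_{h_s})\Big|\Big\}\to0\quad\text{in probability.}$$

### 3.2. The consistency of nBiSC under heavy tails

Let $\mathcal S_L$ be the event that the $K$ vectors $(Q_k(a,g_{h_s}))_{s\le L}$, indexed by the row labels $a$, are nonzero and that no two are positive multiples of each other. This event depends only on the labels of the anchors.

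**Theorem 2.** *Suppose that $\eta>0$.*

*(a) If the degree is non-resonant, nBiSC succeeds on $\mathcal S_L$. If also $\alpha>2$, then $\mathrm{Err}=O_P(\mathcal E)$ on $\mathcal S_L$. The limit of $\mathbb P(\mathcal S_L)$ is positive for $L\ge K$ and is at least $1-K(1-\min_b\pi_b)^L$.*

*(b) If the degree is resonant, nBiSC has success probability 0 for every fixed $L$.*

To decide what happens outside $\mathcal S_L$, we use a genericity condition.

**Assumption 2.** All entries of $P$ are positive. The $K\times(K_r+K_c)$ matrix formed by the rows of $Q_k+Q_{k+1}$ with row labels has no vanishing $2\times2$ minor.

**Remark 1.** Let $D_r,D_c$ be the two diagonal blocks of $D$. If $K_r=K_c=2$, the matrix in Assumption 2 is $M[I,\ D_rP]$ or $M[D_cP',\ I]$ with $M$ invertible. So the assumption holds for every positive invertible $P$.

In general it holds for almost every positive $P$, because each minor is a nonzero polynomial in $P$. To see this, take $P=XY'$ with $X'D_rX=Y'D_cY=I_2$ and with no two of the rows of $X$ and $Y$ parallel. The matrix is then $X[X',\ Y']$, which has no vanishing $2\times2$ minor.

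**Theorem 3.** *Suppose that $\eta>0$, $\Delta>0$ and Assumption 2 holds.*

*(a) If $2\eta<\Delta$, then nBiSC is consistent, and $\mathrm{Err}=O_P(\mathcal E\tau^2/d^2)$.*

*(b) If $2\eta>\Delta$ and $\alpha\ne2$, then nBiSC has success probability $1-\sum_b\pi_b^L$. It fails on the event that all $L$ anchors lie in one community, and succeeds on the complement.*

For the original algorithms and generic positive $P$, the three theorems give the following success probabilities.

| Regime | BiSC ($\theta\equiv1$) | nBiSC |
|---|---|---|
| $\eta<0$ | 1 | 1 |
| $0<2\eta<\Delta$ | 0 | 1 |
| $2\eta>\Delta>0$, $\alpha\neq2$ | 0 | $1-\sum_b\pi_b^K$ |
| $\eta>0$, $d\asymp n^{1/k}$ | 0 | 0 |

The sawtooth $2\eta=\Delta$ arises as follows. If all anchors share a label, paths of length $k$ send every community to the same direction. Paths of length $k+1$ then separate the communities by an amount of order $d/\tau$.

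This separation competes with two sources of noise. A fraction of order $\omega$ of the nodes has a shorter path to a heavy edge and is displaced by a constant. The other nodes average over about $N$ paths. When $\alpha>2$, K-means therefore compares $(d/\tau)^2$ with $\omega+1/N$.

**Example 1 (Pareto weights).** Take $K_r=K_c=L=2$, equal community sizes and $\theta\equiv1$. Let $F_{11}=F_{22}$ and $F_{12}=F_{21}$ be Pareto laws with different scales and index $\alpha=2.9$. BiSC is consistent for $\delta>10/19$ and collapses for $\delta<10/19$. For $d=n^\delta$, the success probability of nBiSC is as follows.

| $\delta$ | $(\frac13,\frac{49}{125})$ | $(\frac{49}{125},\frac9{20})$ | $(\frac9{20},\frac12)$ | $\frac12$ | $(\frac12,\frac{49}{96})$ | $(\frac{49}{96},\frac{10}{19})$ |
|---|---|---|---|---|---|---|
| nBiSC | 1/2 | 1 | 1/2 | 0 | 1/2 | 1 |

**Example 2 (signed networks with infinite variance).** Take $K_r=K_c=L=2$. Let $P$ be invertible, with positive diagonal and negative off-diagonal entries. Let $F_{ab}$ be a Student law with $\alpha\in(1,2)$ degrees of freedom, centred at $P(a,b)$.

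Then $\eta>0$ for every $\delta$. Also, $Q_k(1,b)$ and $Q_k(2,b)$ have opposite signs for every anchor label $b$, so $\mathcal S_2$ always occurs. Applying Theorem 2 along subsequences gives
$$\text{nBiSC is consistent}\iff|\log(d^t/n)|\to\infty\ \text{ for every integer }t\ge1 .$$
It is consistent at $d=\sqrt n\log n$ and at $d=\sqrt n/\log n$, but not at $d=\sqrt n$. It fails at $d\asymp n$, and it becomes consistent if each edge is kept independently with probability $n^{-1/4}$.

**Remark 2.** The proofs of Lemma 1 and Theorems 2 and 3 use the rank of $P$ only for the lower bounds on $\mathbb P(\mathcal S_L)$. With that exception, they apply to column nodes after transposing $A$.

## 4. Discussion

Row normalization was introduced to remove degree parameters. Under heavy tails it also magnifies the small entries of localized singular vectors, and nBiSC in effect counts weighted shortest paths to the heaviest edges. This needs only a first moment. It works when the typical node has many shortest paths, and it breaks down at the resonant degrees, where their number stays bounded.

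These results describe two given algorithms. They are not statistical limits, since clipping or ranking the weights gives different algorithms. They are also asymptotic, and we report no simulations. We have not settled the boundaries $\eta=0$ and $2\eta=\Delta$, or the failure half of Theorem 3(b) at $\alpha=2$. Degrees $n^{o(1)}$ and sides of very different sizes also remain open.

## Appendix A. Proof of theoretical results for BiSC

We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Consider a matrix of size at most $n$ with independent centred entries bounded by $M$, whose variances sum to at most $v$ in each row and column. Its norm is $O_P(\sqrt{v\log n}+M\log n)$.

### A.1. A bound for K-means

The following lemma is standard; compare Lei and Rinaldo (2015).

**Lemma 2.** *Let $\mu_1,\dots,\mu_K$ be at pairwise distance at least $\sigma$. K-means on any points $(z_i)_{i\in V_r}$ has $\mathrm{Err}\le C\sigma^{-2}n^{-1}\sum_i\|z_i-\mu_{g_i}\|^2$.*

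*Proof.* Let $\Sigma$ be the sum in the statement, and let $\hat\mu_{(i)}$ be the fitted centre of node $i$. Optimality gives $\sum_i\|\hat\mu_{(i)}-\mu_{g_i}\|^2\le4\Sigma$. So at most $16\Sigma/\sigma^2$ nodes have $\|\hat\mu_{(i)}-\mu_{g_i}\|\ge\sigma/2$.

If $16\Sigma/\sigma^2$ is less than the size of every community, each open ball of radius $\sigma/2$ about a $\mu_a$ contains exactly one fitted centre. All other nodes are then classified correctly. Otherwise the bound is trivial. ∎

### A.2. Conditioning on the heavy edges

From now on $\eta>0$, except in the proof of Theorem 1(a). Since $\rho\tau^{-\alpha}=n^{-2}$, for fixed $x>0$ we have
$$\mathbb P(|A(i,j)|>x\tau)=(1+o(1))\,p_{g_ig_j}\theta_i\theta_j\,x^{-\alpha}n^{-2}.$$

It suffices to argue along subsequences on which the empirical law of $(g_v,\theta_v)$ converges. The points $|A(i,j)|/\tau$, marked by $(g_i,g_j,\theta_i,\theta_j)$, then converge to a Poisson process. Its intensity is the product of $\alpha x^{-\alpha-1}dx$ and a finite measure on the marks. Hence $(|w_s|/\tau)_{s\le L+1}$ has a limit law with a density. In the limit the marks are i.i.d. and independent of these values, and their labels have law $\pi$.

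Fix $\varepsilon\in(0,1)$ and $B<\infty$. Call an edge *heavy* if $|A(i,j)|>\varepsilon\tau$. Call the positions and values of the heavy edges *regular* if:

- the heavy edges are node-disjoint, and their number lies between $L+1$ and $B$;
- $|w_1|\le\tau/\varepsilon$, and $|w_s|-|w_{s+1}|\ge8\varepsilon\tau$ for $s\le L$.

Two heavy edges share a node with probability $O(1/n)$. So the limiting probability of irregularity is arbitrarily small if we take $\varepsilon$ small and then $B$ large.

It is therefore enough to prove our statements conditionally on a regular configuration, uniformly over such configurations. All probabilities below are conditional in this sense, and constants may depend on $\varepsilon$ and $B$.

Let $S$ be the set of endpoints of the heavy edges. Write
$$H=\begin{pmatrix}0&A\\A'&0\end{pmatrix}=H_0+G,$$
where $H_0$ contains the heavy entries. The entries $G_e$ are independent over unordered pairs $e$. They vanish on heavy edges and are bounded by $\varepsilon\tau$.

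Take $\beta=2$ if $\alpha>2$, and any fixed $\beta\in(1,\alpha)$ otherwise. Put $\chi=\tau^{1-\beta}$. Every non-heavy row–column pair $e$ satisfies
$$\mathbb P(G_e\ne0)\le\rho,\qquad \mathbb E|G_e|+\mathbb E|G_e|^\beta\le C\rho,\qquad|\mathbb EG_e-\Omega_e|\le C\rho\chi.\tag{1}$$

Whp,
$$\|G\|\le2\varepsilon\tau.\tag{2}$$
To see this, split the entries of $G$ at $M=\tau/\log^2n$. An entry exceeds $M$ in absolute value with probability $O(n^{-2}\log^{2\alpha}n)$. Whp such entries form a matching, so their matrix has norm at most $\varepsilon\tau$. The remaining matrix has mean of norm $O(d)$ and entry variances $O(\rho M)$. Its norm is $O_P(d+\sqrt{dM\log n}+M\log n)=o_P(\tau)$.

We work on the event (2) from now on.

### A.3. The leading singular vectors

A *path* never repeats a node. For a path $\gamma$, let $|\gamma|$ be its number of edges and put $G_\gamma=\prod_{e\in\gamma}G_e$. For $v\ne h$ define
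$$Z_t(v,h)=\sum_{\gamma:v\to h,\,|\gamma|=t}G_\gamma,\qquad X_t(v,h)=\sum_{\gamma:v\to h,\,|\gamma|=t}|G_\gamma|,\qquad q_v=\frac{\|G\mathbf e_v\|^2}{\tau^2}.$$

By (1), $\mathbb EG_e^2\le C\rho\tau^{2-\beta}$ and $\mathbb E|G_e|^3\le C\rho\tau^{3-\beta}$. Since $d\le\tau$, it follows that
$$\mathbb EX_t(v,h)\le\frac{(Cd)^t}{n},\qquad\mathbb Eq_v\le C\chi,\qquad\mathbb E\,|G_\gamma|q_v\le(C\rho)^{|\gamma|}\chi\quad(v\in\gamma).\tag{3}$$
For the last bound, treat separately the at most two edges at $v$ that belong to $\gamma$.

**Lemma 3.** *Let $\lambda\ge4\varepsilon\tau$ and $R=(I-G/\lambda)^{-1}$. Then $0\le R(v,v)-1\le Cq_v$. For $v\ne h$,*
$$R(v,h)=\sum_{\gamma:v\to h}\lambda^{-|\gamma|}G_\gamma r_\gamma,\qquad1\le r_\gamma\le2^{|\gamma|+1},\qquad r_\gamma-1\le C2^{|\gamma|}\sum_{u\in\gamma}q_u .$$

*Proof.* By (2), $0\prec R\preceq2I$. Also $R=I+G/\lambda+GRG/\lambda^2$, and $G$ has zero diagonal. Hence
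$$1\le R(v,v)\le1+2\|G\mathbf e_v\|^2/\lambda^2\le3/2 .$$
The same bounds hold after deleting any set of other nodes.

Let $R^{(v)}$ be the corresponding inverse with node $v$ deleted. Block inversion gives
$$R(v,h)=R(v,v)\sum_{u\ne v}\lambda^{-1}G_{vu}R^{(v)}(u,h).$$
Iterate until $h$ is reached. This yields the expansion, with $r_\gamma$ a product of one diagonal entry for each node of $\gamma$. ∎

Let $\lambda_s$ be the $s$-th singular value of $A$. Let $x_s$ stack its left and right singular vectors, so that $Hx_s=\lambda_sx_s$ and $\|x_s\|=\sqrt2$. Put
$$x_s^0=\mathbf e_{i_s}+\mathrm{sgn}(w_s)\mathbf e_{j_s}.$$
By Weyl's inequality, $|\lambda_s-|w_s||\le2\varepsilon\tau$. So $7\varepsilon\tau\le\lambda_s\le C\tau$ for $s\le L$, and Lemma 3 applies to $R_s=(I-G/\lambda_s)^{-1}$.

**Lemma 4.** *For $s\le L$ and a suitable sign of $x_s$, we have $x_s=R_s\phi_s$, where $\phi_s$ is supported on $S$ and $\phi_s=\kappa_sx_s^0+O_P(\chi)$. Moreover $\kappa_s\to1$, $\lambda_s/|w_s|\to1$ and $\|x_s-x_s^0\|\to0$ in probability.*

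*Proof.* The eigenvalue equation gives $x_s=R_s\phi_s$ with $\phi_s=H_0x_s/\lambda_s$. In particular $\|\phi_s\|\le C$.

Write the $S\times S$ block of $R_s$ as $I+E$. By Lemma 3 and (3), the diagonal entries of $E$ are $O_P(\chi)$. An off-diagonal entry is at most $\sum_{t\ge1}2^{t+1}(\varepsilon\tau)^{-t}X_t$ in absolute value. This sum has mean $O(d/(n\tau))=O(\chi)$.

Since $\lambda_s\phi_s=H_0(I+E)\phi_s$, we obtain
$$\|(H_0-\lambda_s)\phi_s\|=O_P(\tau\chi).$$
The vector $x_s^0$ is an eigenvector of $H_0$ with eigenvalue $|w_s|$. Every other eigenvalue is at distance at least $6\varepsilon\tau$ from $\lambda_s$. Hence $\phi_s=\kappa_sx_s^0+O_P(\chi)$ for some $\kappa_s$.

Next, $x_s-\phi_s=R_sG\phi_s/\lambda_s$ has norm at most $C\sum_{h\in S}q_h^{1/2}=o_P(1)$. Thus $|\kappa_s|\to1$, and we choose the sign that makes $\kappa_s$ positive. The displayed bound then gives $\lambda_s/|w_s|\to1$. ∎

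Changing the signs of singular vectors does not affect either algorithm, so we keep these signs.

### A.4. Proof of Theorem 1

(a) Here $\alpha>2$. Put $M=dn^{\eta/2}$. Since $M/\tau\to\infty$, whp no entry exceeds $M$ in absolute value. Truncating at $M$ changes the mean by $O(dM^{1-\alpha})$ in norm. The Bernstein inequality then gives $\|A-\Omega\|=o_P(d)$.

The $K$-th singular value of $\Omega$ has order $d$. Its left singular space has the orthonormal basis
$$U(i,a)=\theta_i(nD_{a,n})^{-1/2}1\{g_i=a\}.$$
By Wedin's theorem, $\|\hat U-UO\|_F\le C\|A-\Omega\|/d=o_P(1)$ for some orthogonal $O$.

For BiSC with $\theta\equiv1$, apply Lemma 2 to the rows of $\sqrt n\,\hat U$. For nBiSC, apply it to the normalized rows, using
$$\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|\le\frac{2\|y-y'\|}{\|y'\|}.\tag{4}$$

(b) Localization follows from Lemma 4. K-means maximizes
$$\sum_{\mathcal C}|\mathcal C|^{-1}\Big\|\sum_{i\in\mathcal C}\hat U(i,:)\Big\|^2,$$
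where the sum runs over the clusters. This is the squared Frobenius norm of a projection of $\hat U$. Uniformly over partitions, it therefore equals $\sum_{\mathcal C}k_{\mathcal C}/|\mathcal C|+o_P(1)$, where $k_{\mathcal C}=|\mathcal C\cap\{i_1,\dots,i_K\}|$.

Isolating $i_1,\dots,i_{K-1}$ gives at least $K-1-o_P(1)$. In any partition, the largest cluster contributes $O(1/n)$. A cluster containing a node outside $\{i_1,\dots,i_K\}$ contributes at most $K/(K+1)$. So whp every optimal cluster except the largest is contained in $\{i_1,\dots,i_K\}$. ∎

## Appendix B. Proof of theoretical results for nBiSC

Distances refer to the graph of nonzero entries of $G$. Let $\mathcal L_t$ be the set of nodes at distance $t$ from $S$, and put $\mathcal B=\mathcal L_0\cup\dots\cup\mathcal L_{k-1}$. Whp all degrees are at most $2d$. Then $|\mathcal L_t|\le Cd^t$ for fixed $t$, and $|\mathcal B|\le Cd^{k-1}$.

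### B.1. Proof of Lemma 1

In this subsection the degree is non-resonant, so $N\le d\le\tau$. Consequently $\chi\le N^{1-\beta}\le N^{1/\beta-1}$.

Define $Q_{t,n}$ as $Q_t$, with $D_{a,n}$ in place of $D_a$. For $i\in V_r\setminus S$ and $h\in S$, put
$$U_t(i,h)=nd^{-t}Z_t(i,h)-\theta_i\theta_hQ_{t,n}(g_i,g_h).$$

**Lemma 5.** *For fixed $t\ge k$, $\mathbb E|U_t(i,h)|\le CN^{1/\beta-1}$. If $\alpha>2$, then for any deterministic $\varphi_i\in[-1,1]$,*
$$\mathbb EU_t(i,h)^2\le\frac CN,\qquad\mathbb E\Big(\frac1n\sum_{i\in V_r\setminus S}\varphi_iU_k(i,h)\Big)^2\le\frac Cd .$$

*Proof.* The sum of $\prod_e\Omega_e$ over all walks of length $t$ from $i$ to $h$ is $d^tn^{-1}\theta_i\theta_hQ_{t,n}(g_i,g_h)$. Only $O(n^{t-2})$ of these walks repeat a node or use a heavy edge. So (1) gives $|\mathbb EU_t|\le C(\chi+1/n)$, which is small enough for all three claims.

Put $M=N^{1/\beta}$ and
$$\tilde G_\gamma=G_\gamma\,1\Big\{\prod_{e\in\gamma}\max(1,|G_e|)\le M\Big\}.$$
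By (1), $\mathbb E|G_\gamma-\tilde G_\gamma|\le C\rho^tM^{1-\beta}$. So truncation changes $nd^{-t}Z_t$ by $O(N^{1/\beta-1})$ in $L^1$.

Edge-disjoint paths give independent terms. If $\gamma$ and $\gamma'$ share $l\ge1$ edges, the product of the shared weights is at most $M$ in absolute value whenever $\tilde G_\gamma\neq0$. Hence
$$|\mathrm{Cov}(\tilde G_\gamma,\tilde G_{\gamma'})|\le CM^{2-\beta}\rho^{2t-l}.$$
For $l<t$, no component of the shared edges contains both $i$ and $h$. The two paths then share at least $l$ interior nodes, so there are $O(n^{2t-2-l})$ such pairs. For $l=t$ there are at most $n^{t-1}$ pairs.

The truncated and normalized sum therefore has variance at most
$$CM^{2-\beta}\Big(\frac1d+\frac n{d^t}\Big)\le CN^{2/\beta-2}.$$
This proves the first claim. If $\alpha>2$, the same count with $\beta=2$ and no truncation proves the second.

For the third claim, the paths start at $h$ and have a free end. Two such paths that share $l\ge1$ edges share at least $l$ nodes other than $h$. So the variance is at most $Cd^{-2k}\sum_{l=1}^kd^{2k-l}\le C/d$. ∎

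Define vectors in $\mathbb R^L$ by
$$Y(i)_s=\frac{\lambda_s^k\hat u_s(i)}{\kappa_sN\theta_i},\qquad f_t(a)_s=\sum_hx_s^0(h)\theta_hQ_{t,n}(a,g_h),\qquad W_t(i)_s=\frac1{\theta_i}\sum_hx_s^0(h)U_t(i,h),$$
with $W_t(i)=0$ for $i\in S$. By parity, only $h=h_s$ contributes when $t=k$, and only $h=h_s'$ contributes when $t=k+1$.

Write $\langle\cdot\rangle=n^{-1}\sum_{i\in V_r\setminus\mathcal B}$. Fix $T\ge k+1$ with $(d/\tau)^{T+1-k}\le\chi$, which is possible because $\eta>0$. We claim that, for $i\notin\mathcal B$,
$$Y(i)_s=\sum_{t=k}^T\Big(\frac d{\lambda_s}\Big)^{t-k}\big\{f_t(g_i)_s+W_t(i)_s\big\}+\mathrm{Rem}(i)_s,\qquad\langle\|\mathrm{Rem}\|\rangle=O_P(\chi).\tag{5}$$

To prove this, expand $x_s=R_s\phi_s$ by Lemma 3. Since $i\notin\mathcal B$, only paths of length at least $k$ contribute. We reach (5) in three steps.

1. Discard the paths longer than $T$. The error is at most $CN^{-1}\sum_{h\in S}\sum_{t>T}2^t(\varepsilon\tau)^{k-t}X_t(i,h)$. By (3), its mean is $O((d/\tau)^{T+1-k})=O(\chi)$.
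2. Replace $r_\gamma$ by 1. By Lemma 3 and the last bound in (3), the error is dominated by a variable with mean $O(\chi)$.
3. Replace $\phi_s/\kappa_s$ by $x_s^0$. By Lemma 4, the error is at most a common factor $O_P(\chi)$ times $\sum_{h\in S}\sum_{t=k}^Tnd^{-t}X_t(i,h)$. This sum has bounded mean.

The variables whose means we took do not involve $\lambda_s$, so the dependence of $\lambda_s$ on $G$ is harmless. This proves (5).

Lemma 1 follows from (5), Lemmas 4 and 5, and $|\mathcal B|=o_P(n)$. ∎

We also record what (5) says about the normalized rows. Let
$$\Lambda=\mathrm{diag}\big(\kappa_s(\tau/\lambda_s)^k\big),\qquad \Phi(y)=\frac{\Lambda y}{\|\Lambda y\|}.$$
Whp the diagonal entries of $\Lambda$ lie between two positive constants, and $z_i=\Phi(Y(i))$. Put
$$y(a)_s=\sum_{t=k}^T(d/\lambda_s)^{t-k}f_t(a)_s,\qquad\mu_a=\Phi(y(a)).$$

Suppose that $\|f_k(a)\|\ge c$ for every row label $a$. Then (4), (5) and Lemma 5 give
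$$\frac1n\sum_i\|z_i-\mu_{g_i}\|=O_P(\omega+N^{1/\beta-1}),\tag{6}$$
$$\frac1n\sum_i\|z_i-\mu_{g_i}\|^2=O_P(\mathcal E)\qquad\text{if }\alpha>2.\tag{7}$$
For (7) we used $\min\{1,(x+y)^2\}\le2x^2+2|y|$, with $y$ the remainder, together with $\chi=1/\tau\le1/N$.

### B.2. Nodes with a single shortest path

Fix $c_0\in(0,1)$ with $F_{ab}([c_0,\infty))>0$ for all $a,b$. Call $v\in\mathcal L_t$ *$(t,h)$-private* if it has exactly one path of length $t$ to $S$, this path ends at $h$, and all its weights are at least $c_0$.

Let $\mathcal F_t$ be generated by the entries of $G$ incident to $\mathcal L_0\cup\dots\cup\mathcal L_{t-1}$. It determines $\mathcal L_t$ and the $(t,h)$-private nodes. Given $\mathcal F_t$, the entries between $\mathcal L_t$ and the nodes not yet reached are independent and keep their laws.

The next lemma does not require non-resonance.

**Lemma 6.** *Fix $t\ge1$ with $d^t=O(n)$. Let $h$ be an endpoint of the $s$-th heaviest edge, where $s\le L$. Whp every community on the side reached from $h$ in $t$ steps contains at least $cd^t$ nodes that are $(t,h)$-private. If this side is $V_r$, then all but $o_P(d^t)$ of these nodes satisfy $z_v=x_s^0(h)\mathbf e_s+o_P(1)$, uniformly in $v$.*

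*Proof.* We use induction on $t$, starting from the $(0,h)$-private node $h$. Condition on $\mathcal F_{t-1}$. Only $O(d^{t-1})=o(n)$ nodes have been reached.

An unreached node on the appropriate side is $(t,h)$-private if it has exactly one neighbour in $\mathcal L_{t-1}$, that neighbour is $(t-1,h)$-private, and the joining weight is at least $c_0$. These events are independent over the unreached nodes. Since $\rho\le1/2$ and $\rho d^{t-1}=O(1)$, each has probability at least
$$c\rho d^{t-1}(1-\rho)^{Cd^{t-1}}\ge cd^t/n .$$
A Chernoff bound gives the first claim.

For the second claim, put
$$\ell(v)=\sum_{h'\in S}\sum_{u>t}2^{u+1}(\varepsilon\tau)^{-u}X_u(v,h').$$
By (3), $\mathbb E\sum_{v\notin S}\ell(v)\le C(d/\tau)^{t+1}$. So all but $o_P(d^t)$ nodes satisfy $\ell(v)\le\tau^{-t}\sqrt{d/\tau}$.

Let $v$ be a private node with this property, and let $\gamma$ be its path. For every $s'\le L$, Lemma 3 gives
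$$x_{s'}(v)=\phi_{s'}(h)\lambda_{s'}^{-t}G_\gamma r_\gamma+O(\ell(v)),$$
where $r_\gamma\in[1,2^{t+1}]$ may depend on $s'$.

Divide by $\tau^{-t}G_\gamma\ge c_0^t\tau^{-t}$. By Lemma 4, coordinate $s$ has the sign of $x_s^0(h)$ and is bounded away from zero. The other coordinates are $o_P(1)$. ∎

### B.3. Proof of Theorem 2

(a) We have $f_k(a)_s=\pm\theta_{h_s}Q_{k,n}(a,g_{h_s})$, with a sign that does not depend on $a$. On $\mathcal S_L$, it follows that $\|f_k(a)\|\ge c$ and that whp the centres $\mu_a$ are at pairwise distance at least $c$. Lemma 2 and (6) give success, and (7) gives the rate.

The submatrix of $Q_k$ with row labels as rows and anchor labels as columns has rank $K$. Choose $K$ linearly independent columns. The event $\mathcal S_L$ occurs whenever each of these $K$ labels appears among the anchors. The anchor labels are asymptotically i.i.d., so both bounds on $\lim\mathbb P(\mathcal S_L)$ follow.

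(b) Put $z^{(s)}=x_s^0(h_s)\mathbf e_s$ for $s=1,2$. Apply Lemma 6 with $t=k$. For some $c_1>0$, whp every row community has at least $c_1n$ points within $o(1)$ of $z^{(1)}$, and at least $c_1n$ points within $o(1)$ of $z^{(2)}$.

Suppose that $\mathrm{Err}\le c_1/2$. Then two different clusters $\mathcal C,\mathcal C'$ each contain at least $c_1n/2$ points near each $z^{(s)}$. Let $\hat\mu,\hat\mu'$ be their centroids. An optimal partition assigns every point to a nearest centroid, so
$$\|z^{(s)}-\hat\mu\|=\|z^{(s)}-\hat\mu'\|+o(1).$$

Fix $s$ and move the points of $\mathcal C'$ near $z^{(s)}$ into $\mathcal C$. With the old centroids, the cost changes by $o(n)$. Recomputing the centroid of $\mathcal C$ then lowers the cost by at least
$$(c_1/2)^2\,n\,\|z^{(s)}-\hat\mu\|^2-o(n).$$
Optimality forces $\hat\mu=z^{(s)}+o(1)$ for both $s=1$ and $s=2$. This is impossible, because $\|z^{(1)}-z^{(2)}\|=\sqrt2$. ∎

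### B.4. Proof of Theorem 3

By Assumption 2, $\mathcal S_L$ fails to occur exactly when all anchors have the same label. This has limiting probability $\sum_b\pi_b^L$. In view of Theorem 2(a), we may assume that all anchors have label $b$.

Then
$$f_k(a)_s=x_s^0(h_s)\theta_{h_s}Q_{k,n}(a,b),\qquad Q_{k,n}(a,b)\ge c .$$
So $z^*=\Phi(f_k(a))$ does not depend on $a$, and all its coordinates are bounded away from zero. Moreover $\|\mu_a-z^*\|\le Cd/\tau$.

**Part (a).** If $\alpha\le2$, then $2\eta\ge1-\delta\ge\Delta$. So here $\alpha>2$. Put
$$\zeta_s=\frac{\tau\,\theta_{h_s'}}{w_s\,\theta_{h_s}},\qquad\Upsilon_s(a)=\frac{Q_{k+1}(a,g_{h_s'})}{Q_k(a,b)} .$$
By Lemma 4,
$$y(a)_s=f_k(a)_s\Big\{1+\frac d\tau\zeta_s\Upsilon_s(a)+o_P(d/\tau)\Big\}.$$
The ratio $f_k(a)_1/f_k(a)_2$ does not depend on $a$. Hence, for $a\ne a'$,
$$\log\Big|\frac{\mu_a(1)}{\mu_a(2)}\Big|-\log\Big|\frac{\mu_{a'}(1)}{\mu_{a'}(2)}\Big|=\frac d\tau\Big[\zeta_1\{\Upsilon_1(a)-\Upsilon_1(a')\}-\zeta_2\{\Upsilon_2(a)-\Upsilon_2(a')\}\Big]+o_P(d/\tau).$$

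Both differences in braces are nonzero by Assumption 2. The square bracket depends only on the heavy edges. In the limit, $(|w_1|,|w_2|)/\tau$ has a density and is independent of the marks. So the limiting probability that the bracket is smaller than $\varepsilon$ in absolute value tends to 0 with $\varepsilon$. We may therefore exclude this event in the definition of regularity.

It follows that whp $\|\mu_a-\mu_{a'}\|\ge cd/\tau$. Lemma 2 and (7) give $\mathrm{Err}=O_P(\mathcal E\tau^2/d^2)$. Finally, $\mathcal E\tau^2/d^2=n^{2\eta-\Delta+o(1)}\to0$.

**Part (b).** We show that some partition has a lower K-means cost than every nearly correct one.

*Step 1: the objective.* Put $\xi_i=z_i-z^*$. K-means maximizes
$$\Gamma=\sum_{\mathcal C}\frac1{n|\mathcal C|}\Big\|\sum_{i\in\mathcal C}\xi_i\Big\|^2 .$$
Let $\Gamma^*$ be the maximum. For every nonempty $I\subset V_r$,
$$\Gamma^*\ge\frac1{4L^2n|I|}\Big(\sum_{i\in I}\|\xi_i\|\Big)^2 .\tag{8}$$
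Indeed, for some coordinate $s$ and some sign, $\sum_{i\in I}(\pm\xi_i(s))_+\ge(2L)^{-1}\sum_{i\in I}\|\xi_i\|$. Make the nodes with a positive term one cluster. Refining a partition cannot decrease $\Gamma$, so (8) follows.

Apply (8) to the $(k-1,h_1')$-private nodes that Lemma 6 places near $\pm\mathbf e_1$. They have $\|\xi_i\|\ge c$. Hence, whp,
$$\Gamma^*\ge c\,\omega.\tag{9}$$

*Step 2: linearization.* Write $W=W_k$. For $i\notin\mathcal B$, (5) gives
$$Y(i)=f_k(g_i)+W(i)+E(i),\qquad\langle\|E\|\rangle=O_P(d/\tau+\chi).$$
Let $J_a$ be the derivative of $\Phi$ at $f_k(a)$. Then
$$\|\xi_i-J_{g_i}W(i)\|\le C\big(\|W(i)\|^2+\|E(i)\|\big).\tag{10}$$
This is Taylor's theorem when $W(i)$ and $E(i)$ are small. Otherwise it follows from $\|\xi_i\|\le2$.

We have $\|J_aW\|=\min_{x\in\mathbb R}\|\Lambda(W-xf_k(a))\|/\|\Lambda f_k(a)\|$. Comparing the first two coordinates gives
$$\|J_{g_i}W(i)\|\ge\frac{c|\Psi_i|}N,\qquad\Psi_i=\frac{Z_k(i,h_1)}{\theta_{h_1}}-\frac{Z_k(i,h_2)}{\theta_{h_2}}.\tag{11}$$

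*Step 3: anti-concentration.* For $i\notin\mathcal B$, every contributing path of length $k$ is a shortest path to $S$. Therefore
$$\Psi_i=\sum_{v\in\mathcal L_{k-1}}G_{iv}\psi_v,$$
where the $\psi_v$ are $\mathcal F_{k-1}$-measurable. Given $\mathcal F_{k-1}$, the $\Psi_i$ are independent. On the $(k-1,h_1)$-private nodes we have $\psi_v\ge c_0^{k-1}$, and whp there are at least $cd^{k-1}$ such nodes. On that event,
$$\mathbb P\big(|\Psi_i|\ge c\sqrt N\mid\mathcal F_{k-1}\big)\ge\tfrac12,\tag{12}$$
$$\mathbb P\big(|\Psi_i|\ge l\mid\mathcal F_{k-1}\big)\ge cNl^{-\alpha}\qquad(N^{1/\alpha}\le l\le N).\tag{13}$$

For (12), let $\mathsf Q(X;l)=\sup_x\mathbb P(x\le X\le x+l)$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for independent $X_v$ and $l\ge l_0>0$,
$$\mathsf Q\Big(\sum_vX_v;l\Big)\le C\frac l{l_0}\Big\{\sum_v\big(1-\mathsf Q(X_v;l_0)\big)\Big\}^{-1/2}.$$
Take $X_v=G_{iv}\psi_v$ and $l_0=c_0^k/2$. For a private $v$, $X_v$ is 0 with probability at least $1/2$, and is at least $c_0^k$ with probability at least $c\rho$. So the sum in braces is at least $c\rho d^{k-1}=cN$, and (12) follows.

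For (13), let $X_v'$ be independent copies of the $X_v$. Symmetrization and Lévy's inequality give
$$\mathbb P\Big(\Big|\sum_vX_v\Big|\ge l\Big)\ge\tfrac14\,\mathbb P\big(\max_v|X_v-X_v'|\ge2l\big).$$
Since $l=o(\tau)$, each private $v$ has $|X_v-X_v'|\ge2l$ with probability at least $c\rho l^{-\alpha}$. This proves (13).

*Step 4: the case $\alpha>2$.* The condition $2\eta>\Delta$ gives $\chi\le d/\tau=o(\sqrt{\mathcal E})$. By (7),
$$\frac1n\sum_i\|\xi_i\|^2=O_P(\mathcal E).$$
Use (10) and Lemma 5 outside $\mathcal B$, and Cauchy–Schwarz on $\mathcal B$. This gives
$$\frac1n\sum_{i\in V_r}\|\xi_i-J_{g_i}W(i)\|=O_P(\mathcal E+d/\tau)=o_P(\sqrt{\mathcal E}).\tag{14}$$

We claim that $\Gamma^*\ge c\mathcal E$ whp. If $\omega\ge1/N$, this is (9). Otherwise (11), (12) and (14) give $n^{-1}\sum_i\|\xi_i\|\ge cN^{-1/2}$ whp, and we apply (8) with $I=V_r$.

On the other hand, (14) and the last bound of Lemma 5 show that, for each row label $a$,
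$$\Big\|\frac1n\sum_{g_i=a}\xi_i\Big\|=O_P(d^{-1/2})+o_P(\sqrt{\mathcal E})=o_P(\sqrt{\mathcal E}).$$
Here we used $N/d=\omega\to0$.

Suppose that $\mathrm{Err}$ is below a small constant. Then each cluster has at least $cn$ nodes and differs from a community in at most $n\,\mathrm{Err}$ nodes. Cauchy–Schwarz on these nodes gives
$$c\mathcal E\le\Gamma^*\le o_P(\mathcal E)+\mathrm{Err}\cdot O_P(\mathcal E).$$
So nBiSC fails in the sense of Definition 2.

*Step 5: the case $\alpha<2$.* Put $\nu=N^{1/\alpha-1}$. Since $\Delta>0$, $N$ grows polynomially in $n$. Since $2\eta>1-\delta$ and $\omega\ge d/n$, there is $c_2>0$ with $(d/\tau)^2\le\omega n^{-c_2}$.

Let $\iota>0$ be small, and then take $\beta$ close enough to $\alpha$. By (6), any partition whose clusters all have at least $cn$ nodes satisfies
$$\Gamma\le C\Big(\frac1n\sum_i\|\xi_i\|\Big)^2=O_P\big(\omega^2+(d/\tau)^2+N^{2/\beta-2}\big)=o_P\big(\omega+\nu^2n^{(2-\alpha)\iota}\big).$$
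It thus suffices to show that $\Gamma^*\ge c(\omega+\nu^2n^{(2-\alpha)\iota})$ whp. If $\omega\ge\nu^2n^\iota$, this follows from (9). So assume $\omega<\nu^2n^\iota$, which gives $d/\tau\le\nu n^{(\iota-c_2)/2}$.

Apply (13) with $l=N\nu n^\iota$. By (11), whp at least $cn^{1-\alpha\iota}$ nodes outside $\mathcal B$ satisfy $\|J_{g_i}W(i)\|\ge c\nu n^\iota$.

By Markov's inequality, the fraction of nodes outside $\mathcal B$ with $\|W(i)\|^2>\nu$ or $\|E(i)\|>\nu$ is
$$O_P\big(N^{1/\beta-1}\nu^{-1/2}+n^{(\iota-c_2)/2}+N^{2-\beta-1/\alpha}\big)=O_P(n^{-c_3}).$$
Since $\alpha+1/\alpha>2$, the constant $c_3>0$ can be fixed for all small $\iota$ and all $\beta$ near $\alpha$. Choose $\iota<c_3/\alpha$.

By (10), there is then whp a set $I$ of at least $cn^{1-\alpha\iota}$ nodes on which $\|\xi_i\|\ge c\nu n^\iota$. Now (8) gives $\Gamma^*\ge c\nu^2n^{(2-\alpha)\iota}$. Together with (9), this is the required bound.

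So the optimal partition has a cluster of size $o_P(n)$, and nBiSC fails. ∎

## References

Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*.

Aizenman, M. and Warzel, S. (2015). *Random Operators*. American Mathematical Society.

Auffinger, A., Ben Arous, G. and Péché, S. (2009). Poisson convergence for the largest eigenvalues of heavy tailed random matrices. *Ann. Inst. H. Poincaré Probab. Statist.* 45.

Auffinger, A. and Tang, S. (2016). Extreme eigenvalues of sparse, heavy tailed random matrices. *Stochastic Process. Appl.* 126. arXiv:1506.06175.

Benaych-Georges, F. and Péché, S. (2014). Localization and delocalization for heavy tailed band matrices. *Ann. Inst. H. Poincaré Probab. Statist.* 50.

Bollobás, B. (1981). The diameter of random graphs. *Trans. Amer. Math. Soc.* 267.

Buc-d'Alché, T. and Knowles, A. (2026). Semilocalization for inhomogeneous random graphs. arXiv:2604.11682.

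Cape, J., Yu, X. and Liao, J. Z. (2024). Robust spectral clustering with rank statistics. arXiv:2408.10136.

Diaconu, S. (2022). Finite rank perturbations of heavy-tailed Wigner matrices. arXiv:2208.02756.

Ding, J., Hopkins, S. B. and Steurer, D. (2020). Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. arXiv:2008.13735.

Feenberg, E. (1948). A note on perturbation theory. *Phys. Rev.* 74.

Florescu, L. and Perkins, W. (2016). Spectral thresholds in the bipartite stochastic block model. *COLT*.

Jin, J. (2015). Fast community detection by SCORE. *Ann. Statist.* 43.

Krzakala, F., Moore, C., Mossel, E., Neeman, J., Sly, A., Zdeborová, L. and Zhang, P. (2013). Spectral redemption in clustering sparse networks. *PNAS* 110.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.

Massoulié, L. (2014). Community detection thresholds and the weak Ramanujan property. *STOC*.

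Qin, T. and Rohe, K. (2013). Regularized spectral clustering under the degree-corrected stochastic blockmodel. *NIPS*.

Qing, H. (2026). Exact community recovery in bipartite networks. arXiv:2609.12445.

Qing, H. and Wang, J. (2021). Community detection for weighted bipartite networks. arXiv:2109.10319.

Rogozin, B. A. (1961). An estimate for concentration functions. *Theory Probab. Appl.* 6.

Rohe, K., Qin, T. and Yu, B. (2016). Co-clustering directed graphs to discover asymmetries and directional communities. *PNAS* 113.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Zhou, Z. and Amini, A. A. (2019). Analysis of spectral clustering algorithms for community detection: the general bipartite setting. *J. Mach. Learn. Res.* 20.
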